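# The Exact Safety–Efficacy Frontier of Backdoor Poisoning in Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Defences against backdoor poisoning cost accuracy, and it has been unclear how much of this cost is necessary. We determine it exactly in the Gaussian-process model of wide neural networks, for every dot-product kernel and over all learning algorithms. In dimension $d$, let the attacker corrupt a fraction $d^{-\beta}$ of the data and use a trigger whose norm is $d^{\gamma}$ pixel standard deviations. As $d\to\infty$, the least triggered risk compatible with clean risk $\varepsilon$ is $V\,M(\varepsilon/V)$. Here $M$ is the value of a scalar minimax problem of Bickel, and $V$ is the mass of the kernel on an explicit set of vulnerable degrees. With unlimited computation these degrees are $\beta/\gamma<j<1/(1-2\gamma)$. This band can be empty, in which case there is no trade-off. For $\gamma<1/4$ a polynomial-time defence attains the same frontier. For $\gamma>1/4$, under the tensor PCA conjecture, every degree above $\beta/\gamma$ is vulnerable for polynomial-time learners, and a robust low-pass filter is the safest efficient defence.

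## 1 Introduction

A backdoor attack corrupts a small part of a training set so that one fixed perturbation, the trigger, controls the prediction on most test inputs. A defender must weigh accuracy on ordinary inputs against error on triggered ones.

Granziol (2026) studies this tension in kernel ridge regression. That paper describes a *twilight zone*, in which a cluster of near-clone poisons moves a prediction while adding little input curvature. It also argues that an input-gradient penalty buys protection by reducing capacity, and concludes that every defence must give up expressive power. The analysis, however, concerns one estimator, one penalty and one trigger point. It leaves open whether all defences face a trade-off, how large it is, and whether a trigger that works on almost every input can stay hidden from all tests.

**Contributions.** We answer these questions in the model for which kernel ridge regression is Bayes optimal.

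- We determine the **exact frontier between clean and triggered risk over all learners**, for every dot-product kernel. This result is unconditional.
- We determine the **frontier for polynomial-time learners**. It equals the unrestricted frontier below trigger norm $d^{1/4}$. Above that norm, assuming tensor PCA is hard, it is strictly worse for every non-polynomial kernel.
- We show that above $d^{1/4}$ a **universal trigger looks like an exact clone of the test point** to every efficient observer. This gives a label-only attack that no efficient test detects.
- We give an **optimal defence**, which combines robust harmonic regression, a sum-of-squares certificate and a test-time check on the input-gradient norm.

## 2 Related Work

Sharp analyses of backdoor poisoning treat particular estimators, such as linear models and quadratic neurons (Granziol & Flynn, 2025; Flynn et al., 2026; Seddik & Seddik, 2026). More general results give capacity conditions or rates (Manoj & Blum, 2021; Hanneke et al., 2022; Zhao & Wan, 2024), and Khaddaj et al. (2023) argue that a backdoor can resemble a natural feature. Undetectable backdoors are known when the attacker controls training (Goldwasser et al., 2022; Bogdanov et al., 2026; Choudhary et al., 2026). The idea of hiding a backdoor as a planted spike comes from the first of these papers. Computational barriers to robustness appear in Bubeck et al. (2019) and, through obfuscation, in Christiano et al. (2024).

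On the positive side, Christiano et al. (2024) show that efficiently learnable classes can be defended against a single random trigger point. Goldwasser et al. (2024) mitigate backdoors for near-polynomial targets, with a dimension-dependent loss. Kaneko (2026) shows that a poisoned trigger condition can be reconstructed from labelled observations of it, which our defender does not have.

Our results differ in giving (i) the whole optimal trade-off curve, with its constants, and (ii) the exact point at which computation changes it, for a standard prior and an attacker who touches only the data. The scalar problem below is due to Bickel (1983). Lowering the order of a spiked tensor by contracting copies of it is an idea of Bresler & Harbuzova (2026). We use it to simulate the side information that a triggered input carries about the trigger. Other borrowed tools are credited where they are used.

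## 3 Kernel Regression Model

**Target and data.** Inputs are uniform on the unit sphere $\mathbb S\subset\mathbb R^d$. The target $f$ is a centred Gaussian process with covariance
$$\xi(\langle x,x'\rangle),\qquad \xi(t)=\sum_{j\ge0}a_jt^j,\qquad a_j\ge0,\quad\sum_ja_j=1,$$
where $\xi$ does not depend on $d$. This covers the exponential kernel and the normalised infinite-width kernels of fully connected networks. Clean labels are $y_i=f(x_i)+N(0,\sigma^2)$, with independent noise and fixed $\sigma>0$.

### 3.1 Poison model

Fix $\beta>0$ and $0<\gamma<1/2$, and put
$$\theta=d^{-\beta},\qquad r=d^{\gamma},\qquad\rho=r/\sqrt d .$$
We exclude the boundary cases in which $\beta/\gamma$ or $1/(1-2\gamma)$ is an integer.

An *attack* first picks a possibly random trigger $\tau$ with $\|\tau\|\le\rho$, independently of $f$ and the data. It then sees $f$ and the $n$ clean samples, and replaces at most $\theta n$ of them by arbitrary points of $\mathbb S\times\mathbb R$. A fresh test input $x$ becomes
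$$x^\tau=(x+\tau)/\|x+\tau\|.$$
Because $\tau$ is independent of $f$, we have $\mathbb E(f(x^\tau)-f(x))^2\to0$. The trigger therefore does not change the truth.

A *learner* knows $\xi,\sigma,\beta,\gamma$ and chooses $n=n(d)$. It uses the data and private randomness to output a predictor $\hat f$. Its risks are
$$\text{clean: }\ \limsup_{d}\ \mathbb E(\hat f(x)-f(x))^2\ \text{ with no attack},$$
$$\text{triggered: }\ \limsup_d\ \sup_{\text{attacks}}\mathbb E(\hat f(x^\tau)-f(x))^2 .$$
A learner is *efficient* if $n$ and its training and evaluation times are polynomial in $d$. Algorithms use real arithmetic, may sample Gaussians and evaluate $\xi$, and may take polynomial advice.

A pair $(\varepsilon,R)$ is *attainable* if, for every $\eta>0$, some learner has clean risk at most $\varepsilon+\eta$ and triggered risk at most $R+\eta$. Let $R_{\rm stat}(\varepsilon)$ be the least attainable $R$, and let $R_{\rm comp}(\varepsilon)$ be the least attainable with efficient learners.

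One of our four bounds uses the following standard conjecture (Richard & Montanari, 2014; for evidence see Kunisky et al., 2019, and Brennan & Bresler, 2020). A *Gaussian tensor* has independent $N(0,1)$ entries.

**Assumption 3.1 (Tensor PCA).** Fix $p\ge3$ and $\delta>0$. Let $G\in(\mathbb R^N)^{\otimes p}$ be a Gaussian tensor and $s$ an independent uniform unit vector. Every efficient test between $G$ and $N^{p/4-\delta}s^{\otimes p}+G$ has advantage tending to zero.

### 3.2 The safety–efficacy frontier

For $Z\sim N(0,1)$ and measurable $g:\mathbb R\to\mathbb R$, define
$$\mathcal R(g,c)=\mathbb E\big(g(Z+c)-Z\big)^2,\qquad M(b)=\inf\Big\{\sup_{c\in\mathbb R}\mathcal R(g,c):\ \mathcal R(g,0)\le b\Big\}.$$
After the substitution $w\mapsto w-g(w)$, this is Bickel's problem of estimating a normal mean subject to doing well at zero.

**Lemma 3.2 (Scalar frontier; cf. Bickel, 1983).** $M$ is convex, continuous and non-increasing on $(0,\infty)$. It equals $1$ for $b\ge1$ and exceeds $1$ for $b<1$. As $b\to0$, $M(b)\sim2\log(1/b)$.

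Define the *vulnerable degrees*
$$\mathcal V_{\rm stat}=\Big\{j:\frac\beta\gamma<j<\frac1{1-2\gamma}\Big\},\qquad
\mathcal V_{\rm comp}=\begin{cases}\mathcal V_{\rm stat},&\gamma<1/4,\\ \{j:j>\beta/\gamma\},&\gamma>1/4.\end{cases}$$
Let $V_{\rm stat}$ and $V_{\rm comp}$ be the sums of $a_j$ over these sets.

**Theorem 3.3 (Exact frontier).** For every $\varepsilon>0$,
$$R_{\rm stat}(\varepsilon)=V_{\rm stat}\,M\Big(\frac{\varepsilon}{V_{\rm stat}}\Big),\qquad R_{\rm comp}(\varepsilon)=V_{\rm comp}\,M\Big(\frac{\varepsilon}{V_{\rm comp}}\Big),$$
where a right-hand side is read as $0$ when $V=0$. The lower bound on $R_{\rm comp}$ for $\gamma>1/4$ holds under Assumption 3.1. Everything else is unconditional.

**Remark 3.4 (The price of safety).** The safest learner has triggered risk $V$, and reaching this level forces clean risk $V$. Lowering the clean risk to a small $\varepsilon$ raises the triggered risk to about $2V\log(1/\varepsilon)$. If $\xi$ is not a polynomial and $\gamma>1/4$, then $V_{\rm comp}>V_{\rm stat}$ for every $\beta$.

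**Corollary 3.5 (Exponential kernel).** For the kernel $\exp(-\|x-x'\|^2/2\ell^2)$, the $a_j$ are Poisson probabilities with mean $\ell^{-2}$. Hence, for $\gamma>1/4$,
$$V_{\rm comp}=\mathbb P\big(\mathrm{Poisson}(\ell^{-2})>\beta/\gamma\big).$$

For example, take $\ell=1/2$ and $\beta=0.7$. At $\gamma=0.24$, efficient learners can make both risks arbitrarily small. At $\gamma=0.26$, unrestricted learners still can. Under Assumption 3.1, however, every efficient learner then has triggered risk at least $1-13e^{-4}\approx0.76$. Predicting zero has risk $1$.

### 3.3 Universal triggers and the clone regime

Fix $c\in\mathbb R$ and a finite set $S\subset\mathcal V_{\rm comp}$ with $V_S=\sum_{j\in S}a_j>0$. For $z\in\mathbb R^d$ put
$$h(z)=\big(\sqrt{a_j/V_S}\;z^{\otimes j}\big)_{j\in S},$$
which is a unit vector when $z\in\mathbb S$. We can write
$$f=\sqrt{V_S}\,\langle W,h(\cdot)\rangle+f^{\rm rest},$$
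where $W=(W_j)_{j\in S}$ consists of independent Gaussian tensors and $f^{\rm rest}$ is an independent Gaussian process.

The attack draws a uniform unit vector $u$ and sets
$$\tau=\rho u,\qquad W'=\omega W+c\,h(u/\rho),\qquad f'=\sqrt{V_S}\,\langle W',h(\cdot)\rangle+f^{\rm rest}.\tag{1}$$
Here $\omega=1$ if $\gamma>1/4$. If $\gamma<1/4$, then necessarily $S=\{1\}$, and we take $\omega=\sqrt{1-c^2/r^2}$. Each label is replaced by a maximally coupled draw from $N(f'(x_i),\sigma^2)$. If this would change more than $\theta n$ labels, the attack changes none.

For comparison, replacing $W$ by $W+c\,h(e)$ adds a kernel bump centred at $e$ to the part of $f$ indexed by $S$. This is the effect of a poison cloned at the single point $e$.

**Theorem 3.6 (A universal trigger looks like a clone).** Let $e$ be uniform and independent of $W$. Consider the two pairs
$$(x^\tau,\ W')\qquad\text{and}\qquad(e,\ W+c\,h(e)).$$

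(a) If $S\subset\mathcal V_{\rm stat}$, their total variation distance tends to zero.

(b) If $\gamma>1/4$ and Assumption 3.1 holds, every efficient test between them has advantage tending to zero.

**Corollary 3.7 (Twilight zone).** Let $\gamma>1/4$ and suppose Assumption 3.1 holds. No efficient test distinguishes the training set produced by (1) from a clean one with non-vanishing advantage. Yet every efficient learner with clean risk at most $\varepsilon$ satisfies, for all $t>0$,
$$\limsup_d\ \mathbb P\Big(\big|\hat f(x^\tau)-f(x)-c\sqrt{V_S}\big|>t\Big)\le e^{c^2/2}\sqrt\varepsilon/t .$$

**Remark 3.8 (Intuition for the exponent $1/4$).** At a triggered input, the attack adds a rank-one term of size about $\rho^{-i}$ to the $i$th derivative tensor of the target. The gradient norm ($i=1$), the Hessian spectrum ($i=2$) and the best known efficient tests of higher order all need size $d^{i/4}$. These thresholds coincide at $\rho=d^{-1/4}$.

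### 3.4 Optimal defence

The learner that attains Theorem 3.3 has three steps.

1. It robustly estimates the harmonic components of $f$ up to a large constant degree.
2. It removes the trigger from each non-vulnerable degree. Below $\beta/\gamma$ the estimate is already accurate enough. Above $1/(1-2\gamma)$ it projects onto polynomials that are insensitive to every trigger, which sum-of-squares can certify when $\gamma<1/4$.
3. It passes the sum of the vulnerable components through a near-optimal $g$. It discards this sum on inputs where one of the components has an unusually large gradient.

The gradient check leaves the attacker with essentially one option, a shift independent of the true value. This is why the frontier is a scalar problem. For $\gamma>1/4$, the safest efficient learner takes $g=0$ and is a robust low-pass filter with cut-off $\beta/\gamma$.

## 4 Conclusion

- **Theoretical takeaway.** A safety–efficacy trade-off exists exactly when the kernel has mass on the vulnerable degrees, and it then has one universal shape. Under Assumption 3.1, it can be caused entirely by limited computation.
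- **Practical takeaway.** In this model, above trigger norm $d^{1/4}$, no efficient combination of regularisation, augmentation, filtering and longer training is safer than robustly fitting the low degrees alone.

The results are asymptotic and assume isotropic inputs. Our defence uses a large polynomial number of samples, while the lower bounds allow every polynomial sample size. The defender has no trusted data and answers each query separately. Defences that compare several triggered queries are outside the model.

## 5 Broader Impact

The attack shows that passing every efficient audit need not mean that a training set is safe. It requires knowledge of the target and is analysed in an idealised model. The matching defence identifies which components of a predictor can be trusted at a given poison rate and trigger size.

## Appendix A: Preliminary Proofs

Constants $C$ may depend on fixed parameters but not on $d$. We write $[t]_L$ for $t$ clipped to $[-L,L]$. Unadorned tensor norms are Frobenius norms, and $\|\cdot\|_m$ is the $L^m(\mathbb S)$ norm.

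### A.1 Spherical harmonics

Let $H_j$ be the space of homogeneous harmonic polynomials of degree $j$. It has dimension $D_j\asymp d^j$, and its elements are $\varphi(z)=\langle A,z^{\otimes j}\rangle$ with $A$ symmetric and traceless. With $\nabla$ the gradient in $\mathbb R^d$, the standard identities are
$$\|\varphi\|_2^2=\frac{j!\,\|A\|^2}{d(d+2)\cdots(d+2j-2)},\qquad\mathbb E_x\|\nabla\varphi\|^2=j(2j+d-2)\|\varphi\|_2^2.\tag{2}$$
Harmonics of different degrees are orthogonal, and so are their gradients. Hence a harmonic polynomial $q$ of bounded degree satisfies
$$d\operatorname{Var}_xq\le\mathbb E_x\|\nabla q\|^2\le Cd\operatorname{Var}_xq.\tag{3}$$
For polynomials of bounded degree and fixed $m$, hypercontractivity gives $\|\varphi\|_{2m}\le C\|\varphi\|_2$ (Beckner, 1992).

Let $Q_j$ be the Gegenbauer polynomial with $Q_j(1)=1$. It converges coefficientwise to $t^j$ as $d\to\infty$. Expand $\xi=\sum_ja_{j,d}Q_j$. Each monomial $t^j$ has non-negative Gegenbauer coefficients, and its coefficient on $Q_j$ tends to $1$. Thus $\liminf_da_{j,d}\ge a_j$. Both sequences sum to one, so $a_{j,d}\to a_j$.

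Consequently $f=\sum_jf_j$, where the $f_j\in H_j$ are independent and have independent $N(0,a_{j,d}/D_j)$ coordinates in an orthonormal basis. By (2), the tensor $A_j$ of $f_j$ is a bounded multiple of the orthogonal projection of a Gaussian tensor onto the symmetric traceless tensors. For every attack,
$$\mathbb E\big(f_j(x^\tau)-f_j(x)\big)^2\le2-2\,\mathbb E\,\xi(\langle x,x^\tau\rangle)\to0.\tag{4}$$

### A.2 The scalar problem

*Proof of Lemma 3.2.* Monotonicity is clear, and $M$ is convex because $\mathcal R$ is convex in $g$. The choice $g=0$ gives $M(b)\le1$ for $b\ge1$. For $b<1$, take $t=\sqrt{2\log(1/b)}$ and $g(w)=[w]_t$. Then $\mathcal R(g,0)=\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}=b$, so $M(b)\le(1+t)^2$. Thus $M$ is finite, hence continuous.

Now let $\mathcal R(g,0)\le b$. For $s>1$, average over $c\sim N(0,s^2-1)$. Then $w=Z+c$ has density at least $1/s$ times the standard normal density, and $\mathbb E[Z\mid w]=w/s^2$. Therefore
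$$\sup_c\mathcal R(g,c)\ge1-s^{-2}+\mathbb E\big(g(w)-w/s^2\big)^2\ge1-s^{-2}+s^{-1}\big(1-s^{-2}-\sqrt b\big)_+^2 .$$
Taking $s$ large shows that $M\ge1$, with strict inequality for $b<1$.

Finally, let $b\to0$, $c=t-\sqrt t$ and $E=\{w:|g(w)-w|>1\}$. We have $\mathbb P(Z\in E)\le b$. On $w\le t-\sqrt t/2$, the likelihood ratio $e^{cw-c^2/2}$ is at most $e^{(t-\sqrt t/2)^2/2}=o(1/b)$. Hence $\mathbb P(Z+c\in E)\le o(1)+\mathbb P(Z>\sqrt t/2)\to0$, and $\mathcal R(g,c)\ge(1-o(1))(c-1)^2$. ∎

**Lemma A.1.** For $b,\eta>0$ there is a smooth, compactly supported $g$ with $\mathcal R(g,0)\le b+\eta$ and $\sup_c\mathcal R(g,c)\le M(b)+\eta$.

*Proof.* Take a nearly optimal $g_0$. Since $\sup_c\mathbb Eg_0(Z+c)^2<\infty$, the integrals of $g_0^2$ over unit intervals are uniformly bounded. Hence $\sup_c\mathbb EZ^2g_0(Z+c)^2<\infty$.

Let $\chi(w)=(1-|w|/L)_+$. Using $|\chi(Z+c)-\chi(c)|\le|Z|/L$, we get
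$$\sqrt{\mathcal R(\chi g_0,c)}\le\chi(c)\sqrt{\mathcal R(g_0,c)}+1-\chi(c)+C/L .$$
Since $\chi(0)=1$ and $M\ge1$, the function $\chi g_0$ is nearly optimal for large $L$. Approximate it in $L^2(dw)$ by a smooth, compactly supported function. The Gaussian density is bounded, so the resulting error is uniform in $c$. ∎

## Appendix B: Poisoning Proofs

Throughout this appendix, $J=\max S$.

### B.1 Budget and geometry

In attack (1), label $i$ changes with conditional probability at most $|f'(x_i)-f(x_i)|/\sigma$. Every fixed $L^m$ norm of $\langle u,x_i\rangle/\rho$ is $O(1/r)$, and $1-\omega=O(r^{-2})$. The expected fraction of changed labels is therefore $O(r^{-\min S})=o(\theta)$. By Markov's inequality, the budget is exceeded with probability $o(1)$, whatever $n$ is.

Put $e=x^\tau$ and $\alpha=\langle e,u\rangle$, and write
$$u=\alpha e+\sqrt{1-\alpha^2}\,v .$$
By rotation invariance, $(e,v)$ is a uniform orthonormal pair independent of $(\alpha,W)$. Also $\alpha=(\rho+\langle x,u\rangle)/\|x+\tau\|$, so $\alpha/\rho\to1$ in probability. It follows that
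$$f'(x^\tau)-f(x)\to c\sqrt{V_S}\quad\text{in probability}.\tag{5}$$

We may restrict to $|\alpha|\le2\rho$. Since $\|h(\alpha e/\rho)-h(e)\|\to0$ in probability, the clone pair is within $o(1)$ in total variation of
$$\big(e,\ W+c\,h(\alpha e/\rho)\big).\tag{6}$$

### B.2 Proof of Theorem 3.6(a)

*Case $\gamma>1/4$.* We use the second moment method, as in Montanari et al. (2015). Condition on $(e,\alpha)$, and let $\mu(v)=c\,(h(u/\rho)-h(\alpha e/\rho))$. The chi-square divergence from (6) is $\mathbb E\exp\langle\mu(v),\mu(v')\rangle-1$, where $v'$ is an independent copy of $v$. With $t=\langle v,v'\rangle$,
$$\langle\mu(v),\mu(v')\rangle=c^2\sum_{j\in S}\frac{a_j}{V_S}\,\frac{(\alpha^2+(1-\alpha^2)t)^j-\alpha^{2j}}{\rho^{2j}}\le C\sum_{i=1}^J\frac{|t|^i}{\rho^{2i}} .$$
Now $\rho^{-2}=o(\sqrt d)$ because $\gamma>1/4$, and $\rho^{-2J}=o(d)$ because $J<1/(1-2\gamma)$. The exponent is thus at most $o(1)(\sqrt d\,|t|+dt^2)$. Since $\mathbb Ee^{dt^2/4}$ is bounded, the divergence tends to zero.

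*Case $\gamma<1/4$.* Here $W'=\omega W+(c/\rho)u\in\mathbb R^d$. Given $(e,\alpha)$, its component along $e$ is $N(c\alpha/\rho,\omega^2)$, which approaches $N(c,1)$ in total variation.

Its component in $e^\perp$ is independent of this and rotation invariant. Put $\lambda=c\sqrt{1-\alpha^2}/\rho$. The squared norm of this component has the law of
$$\omega^2\chi^2_{d-2}+(\omega Z+\lambda)^2,$$
with independent terms. We have $\omega^2d+\lambda^2=d+O(1)$ and $\lambda=o(\sqrt d)$. After subtracting $d$ and dividing by $\sqrt{2d}$, the squared norm is therefore $\omega^2(\chi^2_{d-2}-d)/\sqrt{2d}$ plus an independent $o_P(1)$ term.

By the local limit theorem, this converges to $N(0,1)$ in total variation, as does the standardised $\chi^2_{d-1}$. A rotation-invariant law is determined by the law of its norm, which completes the proof. ∎

### B.3 Proof of Theorem 3.6(b)

Set $N=\lfloor\sqrt{d-1}\rfloor$, $p=4J+1$ and $\eta=2\gamma-\tfrac12>0$. Take an instance $T$ of Assumption 3.1 with $\delta=\eta/4$. We efficiently map its planted law to the attack pair and its null law to (6), each up to $o(1)$ in total variation.

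*Step 1: cloning* (Brennan et al., 2018). Stack $T$ with $m-1$ fresh Gaussian tensors. Apply an $m\times m$ orthogonal matrix whose first column has all entries $m^{-1/2}$. For any constant $m$, this gives $m$ copies that are independent given $s$, with spike strength $\lambda=N^{p/4-\delta}/\sqrt m$.

*Step 2: lowering the order.* Fix $1\le i\le J$, and put $n_1=N^i$ and $n_2=N^{p-i}$. Unfold two copies into $n_1\times n_2$ matrices $A$ and $B$, and form
$$Y=AB^\top(BB^\top)^{-1/2}.$$
The matrix $B^\top(BB^\top)^{-1/2}$ has orthonormal columns. Under the null, $Y$ is therefore exactly a Gaussian matrix.

Under the planted law, let $a=s^{\otimes i}$ and $b=s^{\otimes(p-i)}$. Given $(B,s)$, the matrix $Y$ has standard Gaussian noise and mean $\lambda a\,\big((BB^\top)^{-1/2}Bb\big)^\top$. Here $Bb=\lambda a+z$ with $z\sim N(0,I_{n_1})$.

The singular values of $B$ are $\sqrt{n_2}+O_P(\sqrt{n_1}+\lambda)$, and $\sqrt{n_1}+\lambda=O(N^{p/4})=o(\sqrt{n_2})$. The mean of $Y$ thus differs from $\mu_iaa^\top$, where $\mu_i=\lambda^2/\sqrt{n_2}$, by Frobenius norm
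$$O_P\Big(\lambda\sqrt{\frac{n_1}{n_2}}+\frac{\lambda(\sqrt{n_1}+\lambda)^2}{n_2}\Big)=O_P(N^{i-p/4})=o_P(1).$$
So, uniformly in $s$, the law of $Y$ is within $o(1)$ in total variation of $\mu_is^{\otimes2i}$ plus a Gaussian tensor. Note that $\mu_i\asymp N^{i/2-\eta/2}$.

For any $|\mu|\le\mu_i$, multiply $Y$ by $\mu/\mu_i$ and add fresh noise to restore unit variance. Put $v=s\otimes s\in\mathbb R^{N^2}\subset\mathbb R^{d-1}$, and pad with fresh Gaussian entries. The result is a tensor in $(\mathbb R^{d-1})^{\otimes i}$. Under the null it is Gaussian. Under the planted law it is, up to $o(1)$, equal to $\mu v^{\otimes i}$ plus a Gaussian tensor.

*Step 3: inserting the triggered input.* Sample $\alpha$ from its law in B.1. Fix a unit vector $e_0$ and identify $e_0^\perp$ with $\mathbb R^{d-1}$. The space $(\mathbb R^d)^{\otimes j}$ splits into $2^j$ orthogonal blocks, indexed by the set $I$ of positions that lie in $e_0^\perp$.

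For $u=\alpha e_0+\sqrt{1-\alpha^2}\,v$ and $i=|I|$, block $I$ of the $j$th component of $c\,h(u/\rho)$ is $\mu_{j,i}v^{\otimes i}$, where
$$\mu_{j,i}=c\sqrt{a_j/V_S}\;\rho^{-j}\alpha^{j-i}(1-\alpha^2)^{i/2}.$$
For $i\ge1$,
$$|\mu_{j,i}|\le C\rho^{-i}\le CN^{i/2-\eta}=o(\mu_i).$$
We can therefore fill every block with $I\ne\emptyset$ by Step 2, using a separate pair of copies for each. Fill the scalar block $I=\emptyset$ with an $N(\mu_{j,0},1)$ variable.

Finally, apply one Haar rotation to $e_0$ and to all the tensors. The noise is invariant, and $(e_0,v)$ becomes a uniform orthonormal pair. The output is the attack pair under the planted law and (6) under the null, up to $o(1)$.

A test with non-vanishing advantage for infinitely many $d$ would now contradict Assumption 3.1, with $d$ supplied as advice. ∎

### B.4 Lower bounds in Theorem 3.3

Take a learner with clean risk at most $\varepsilon$ and triggered risk at most $R<\infty$. Let $S$ be a finite subset of the relevant vulnerable set, with $V_S>0$.

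Given a pair $(e,\widetilde W)$, draw $f^{\rm rest}$ and form $\tilde f=\sqrt{V_S}\langle\widetilde W,h(\cdot)\rangle+f^{\rm rest}$. Train the learner on $n$ noisy samples of $\tilde f$, and return
$$D=\big(\tilde f(e)-\hat f(e)\big)/\sqrt{V_S}.$$
This simulation needs $f^{\rm rest}$ at only $n+1$ points. It is therefore efficient whenever the learner is.

On the attack pair, the simulation reproduces attack (1) outside an event of probability $o(1)$. By (5), and because clipping is a contraction,
$$\limsup_d\ \mathbb E\big([D]_L-c\big)^2\le R/V_S\qquad\text{for fixed }|c|\le L.\tag{7}$$
The quantity inside the expectation is bounded, so after rescaling it is the acceptance probability of a randomised test. By Theorem 3.6, inequality (7) also holds on the clone pair.

On the clone pair, let $Z=\langle W,h(e)\rangle$ and $W^\perp=W-Zh(e)$. Then
$$\widetilde W=W^\perp+(Z+c)h(e),$$
and $Z\sim N(0,1)$ is independent of $(e,W^\perp)$. Hence $D=\psi_d(Z+c,\Omega)$, where $\Omega$ is independent of $Z$, and neither $\psi_d$ nor the law of $\Omega$ depends on $c$. At $c=0$ this is exactly the clean experiment.

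Put $\delta_d(w)=\mathbb E_\Omega[\psi_d(w,\Omega)]_{L_d}$, where $L_d\to\infty$ slowly enough for a diagonal argument over rational $c$. Jensen's inequality gives
$$\limsup_d\mathbb E\,\delta_d(Z)^2\le\frac\varepsilon{V_S},\qquad\limsup_d\mathbb E\big(\delta_d(Z+c)-c\big)^2\le\frac R{V_S}\quad(c\in\mathbb Q).$$
Let $\delta$ be a weak subsequential limit in Gaussian $L^2$. Each of these functionals is convex and, by Fatou's lemma, lower semicontinuous. Each is therefore weakly lower semicontinuous, and $\delta$ satisfies the same bounds. Fatou's lemma applied to the Gaussian densities extends them to all real $c$.

Taking $g(w)=w-\delta(w)$ gives $R\ge V_SM(\varepsilon/V_S)$. Let $S$ increase to the whole vulnerable set. Continuity of $M$ handles this limit and the slack in the definition of attainability. ∎

### B.5 Proof of Corollary 3.7

With $e$ hidden, the chi-square divergence of $W+c\,h(e)$ from $W$ is $\mathbb E\exp(c^2\langle h(e),h(e')\rangle)-1$. It tends to zero because $0\notin S$. Theorem 3.6(b) and B.1 then give the first claim.

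On the clone pair, the likelihood ratio of shift $c$ against shift $0$ has second moment $e^{c^2}$. The Cauchy–Schwarz and Chebyshev inequalities give
$$\mathbb P\big(\sqrt{V_S}\,|D|>t'\big)\le e^{c^2/2}\sqrt\varepsilon/t'+o(1).$$
Transfer this bound to the attack pair by Theorem 3.6(b), apply (5), and let $t'\uparrow t$. ∎

## Appendix C: Safety–Efficacy Proofs

We prove the upper bounds in Theorem 3.3. Let $\mathcal V$ and $V$ refer to the relevant class of learners. Fix a degree $J$ and an arbitrary sequence of attacks, one for each $d$.

### C.1 Robust harmonic regression

**Lemma C.1.** For every fixed $\kappa>0$, an efficient procedure returns $\tilde f_j\in H_j$ for $j\le J$ such that $\|\tilde f_j-f_j\|_2\le\theta^{1-\kappa}$ with probability $1-o(1)$.

*Proof.* We control polynomial moments as in Diakonikolas et al. (2018). Choose an integer $m$ with $1/(2m)<\kappa$. Let $\Phi(x)\in\mathbb R^D$ list an orthonormal basis of $\bigoplus_{j\le Jm}H_j$, so that $\|\Phi(x)\|^2=D$. Take $n=\lceil dD^2/\theta^2\rceil$.

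By semidefinite programming, find weights $w\in[0,1]^n$ on the observed data with
$$\sum_iw_i\ge(1-2\theta)n,\qquad\frac1n\sum_iw_i\Phi(x_i)\Phi(x_i)^\top\preceq2I.$$
The empirical second-moment matrix of the clean sample has mean squared Frobenius distance at most $D^2/n\to0$ from $I$. With high probability, the indicator of the unchanged samples therefore satisfies both constraints with slack.

Let $\Pi$ be the reproducing kernel of $\bigoplus_{j\le J}H_j$. Output the components of
$$\tilde f=\frac1n\sum_iw_i\,[y_i]_{\log d}\,\Pi(x_i,\cdot).$$
Let $f^\circ$ be the unweighted, unclipped version computed on the clean sample. Then $\mathbb E\|f^\circ-\sum_{j\le J}f_j\|_2^2\le(1+\sigma^2)D/n=o(\theta^2)$. With high probability, all clean labels are at most $\log d$ in absolute value.

On these events, $\tilde f-f^\circ$ is a difference of two weighted sums. One is over the inserted samples, and the other is over the weight missing from the clean samples. In each, the weights $w_i'$ total at most $3\theta n$, and the weighted second-moment matrix is at most $2I$.

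If $\varphi$ has degree at most $J$ and $\|\varphi\|_2=1$, then $\varphi^m$ lies in the span of $\Phi$. Hölder's inequality and hypercontractivity give
$$\frac1n\sum_iw_i'|\varphi(x_i)|\le(3\theta)^{1-\frac1{2m}}\big(2\|\varphi\|_{2m}^{2m}\big)^{\frac1{2m}}\le C\theta^{1-\frac1{2m}} .$$
By duality, $\|\tilde f-f^\circ\|_2\le C\theta^{1-1/(2m)}\log d=o(\theta^{1-\kappa})$. ∎

### C.2 Removing the trigger from non-vulnerable degrees

For a tensor $A$ of order $j$, let $A[u^{\otimes i}]$ be its contraction with $u$ in the first $i$ indices. Define the seminorm
$$|A|_*=d^{-j/2}\sum_{i=1}^jr^i\sup_{\|u\|=1}\|A[u^{\otimes i}]\| .$$
Let $\varphi\in H_j$ have tensor $A$. Contractions of $A$ are again symmetric and traceless. Binomial expansion and (2) therefore give
$$\sup_{\|\tau\|\le\rho}\|\varphi(\cdot+\tau)-\varphi\|_2\le C|A|_*\le C'r^j\|\varphi\|_2.\tag{8}$$

A *pseudo-expectation* $\tilde{\mathbb E}$ is a linear functional on polynomials in $u$ of degree at most $2j$. It satisfies $\tilde{\mathbb E}1=1$, is non-negative on squares, and vanishes on multiples of $\|u\|^2-1$. Put
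$$s_i(A)=\sup_{\tilde{\mathbb E}}\big(\tilde{\mathbb E}\|A[u^{\otimes i}]\|^2\big)^{1/2},\qquad|A|_{\rm sos}=d^{-j/2}\sum_{i=1}^jr^is_i(A).$$
This seminorm dominates $|A|_*$ and can be computed by semidefinite programming.

**Lemma C.2.** If $j>1/(1-2\gamma)$, then $\mathbb E|A_j|_*=d^{-\Omega(1)}$. If $\gamma<1/4$ and $j\ge2$, then $\mathbb E|A_j|_{\rm sos}=d^{-\Omega(1)}$.

*Proof.* By A.1 and Jensen's inequality, it suffices to treat a Gaussian tensor $G$. The standard net bound for multilinear Gaussian forms gives $\mathbb E\sup_u\|G[u^{\otimes i}]\|\le C(d^{(j-i)/2}+\sqrt d)$. Thus $\mathbb E|G|_*\le C(\rho+\rho^j\sqrt d)$, which proves the first claim.

For the second claim, it is enough to show that
$$\mathbb E\,s_i(G)\le Cd^{j/2-i/4}(\log d)^{1/4}\qquad(1\le i\le j).\tag{9}$$
Lagrange's identity writes $\|u\|^2\|B\|^2-\|B[u]\|^2$ as a sum of squares, so $s_i$ is non-increasing in $i$. Let $m=\lfloor j/2\rfloor\ge1$.

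For $i\le m$, the quantity $s_i(G)$ is at most the operator norm of the $d^i\times d^{j-i}$ unfolding, whose mean is at most $2d^{(j-i)/2}$. With monotonicity, this proves (9) for $i\le2m$.

For $i=j=2m+1$, we follow Hopkins et al. (2015). Slice $G$ along its last index into $d^m\times d^m$ matrices $G_1,\dots,G_d$. With $z=u^{\otimes2m}$,
$$\|G[u^{\otimes2m}]\|^2=d\|u\|^{4m}+z^\top\Big(\sum_a\big(G_a\otimes G_a-\mathbb E\,G_a\otimes G_a\big)\Big)z .$$
By symmetrisation and the matrix Khintchine inequality, the expected operator norm of the sum is at most
$$C\sqrt{\log d}\,\Big(\sum_a\mathbb E\|G_a\|_{\rm op}^4\Big)^{1/2}\le Cd^{m+1/2}\sqrt{\log d}.$$
The matrix $\tilde{\mathbb E}zz^\top$ is positive semidefinite with trace one. Hence $\mathbb Es_j^2\le\mathbb Es_{2m}^2\le Cd^{j/2}\sqrt{\log d}$, which is (9). ∎

Choose $\kappa\in(0,1)$ so that $j\gamma<\beta(1-\kappa)$ for all integers $j<\beta/\gamma$. Define $\hat f_j$ for $j\le J$ as follows.

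- If $j<\beta/\gamma$ or $j\in\mathcal V$, put $\hat f_j=\tilde f_j$.
- Otherwise, project $\tilde f_j$ in $H_j$ onto the convex set of polynomials whose tensor has seminorm at most $1/\log d$.

The unrestricted learner uses $|\cdot|_*$. The efficient learner meets the second case only when $\gamma<1/4$ and $j\ge2$, and it uses $|\cdot|_{\rm sos}$. The ellipsoid method computes this projection to inverse-polynomial accuracy, which suffices.

By Lemma C.2, the convex set contains $f_j$ with high probability. On that event, projection does not increase the $L^2$ error, and the tensor of $\hat f_j-f_j$ has seminorm at most $2/\log d$. Thus $\|\hat f_j-f_j\|_2\to0$ in probability for every $j\le J$. Applying (8) to $\hat f_j-f_j$, and then using (4) and $\|x+\tau\|\to1$, gives
$$\hat f_j(x^\tau)-f_j(x)\to0\quad\text{in probability, for }j\le J,\ j\notin\mathcal V.\tag{10}$$

### C.3 Input gradients of the vulnerable degrees

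Let $S=\{j\in\mathcal V:j\le J\}$, and note that $0\notin S$. For $j\in S$ put
$$q_j(z)=\hat f_j(z+\tau)-\hat f_j(z),\qquad\nu_j^2=\operatorname{Var}_xq_j,\qquad T_j(z)=\|\nabla\hat f_j(z)\|^2/d .$$
The polynomial $q_j$ is harmonic and has degree less than $j$. It may depend on $f$ in an arbitrary way. The next lemma shows that its non-constant part must nevertheless increase the gradient norm.

**Lemma C.3.** We have
$$T_j(x^\tau)=(1+o(1))\big(ja_j+\nu_j^2Y_j^2+(1+\nu_j)\,o_P(1)\big),$$
where $Y_j\ge0$. Conditionally on $f$, $\tau$ and the training, $\mathbb E_xY_j^2\le C$ and $\mathbb P_x(Y_j\le t)\le Ct^{1/J}+o(1)$ for each fixed $t>0$.

*Proof.* By homogeneity,
$$T_j(x^\tau)=\|x+\tau\|^{-2(j-1)}\,\|\nabla\hat f_j(x)+\nabla q_j(x)\|^2/d .$$
We treat the three terms of the square in turn.

*The clean term.* Given $x$, the vector $\nabla f_j(x)$ is centred Gaussian and is invariant under rotations fixing $x$. Its radial component is $jf_j(x)$, and its total variance is $j(2j+d-2)a_{j,d}$. Its covariance therefore has bounded operator norm, and $\|\nabla f_j(x)\|^2/d\to ja_j$ in probability. By (2), the same limit holds for $\hat f_j$.

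*The cross term.* Define
$$\Gamma=\sup_q\ \mathbb E_x|\langle\nabla f_j,\nabla q\rangle|/d,$$
where $q$ ranges over mean-zero harmonic polynomials of degree less than $j$ with $\|q\|_2\le1$.

For fixed $q$, the covariance bound and (3) show that this expression has mean $O(d^{-1/2})$ over $f_j$. By (2) and (3), it is $O(d^{-j/2})$-Lipschitz in the standardised Gaussian coordinates of $f_j$. It is also a seminorm in $q$, so $\Gamma$ is at most twice its maximum over a $\tfrac12$-net of size $\exp(O(d^{j-1}))$. Gaussian concentration gives
$$\mathbb E\Gamma\le Cd^{-1/2}+Cd^{-j/2}d^{(j-1)/2}\to0 .$$
Hence
$$\mathbb E_x|\langle\nabla\hat f_j,\nabla q_j\rangle|/d\le\nu_j\big(\Gamma+C\|\hat f_j-f_j\|_2\big)=\nu_j\,o_P(1).$$

*The trigger term.* Put $Y_j=\|\nabla q_j(x)\|/(\sqrt d\,\nu_j)$, with $Y_j=1$ if $\nu_j=0$. By (3), $1\le\mathbb E_xY_j^2\le C$.

Write $x=X/\|X\|$ with $X\sim N(0,I/d)$. Split $q_j$ into homogeneous parts and use $\|X\|\to1$. This shows, uniformly in $q_j$, that $\mathbb E\|\nabla q_j(X)-\nabla q_j(x)\|^2=o(d\nu_j^2)$.

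The inequality of Carbery & Wright (2001) states that a non-zero polynomial $P$ of degree at most $m$ in Gaussian variables satisfies $\mathbb P(|P|\le s\,\mathbb E|P|)\le Cms^{1/m}$. Applying it to $P=\|\nabla q_j(X)\|^2$ with $m=2J$ gives the stated bound on $\mathbb P_x(Y_j\le t)$. ∎

### C.4 Upper bounds in Theorem 3.3

Suppose first that $V>0$, and take $J$ large enough that $V_S>0$. Let $g$ be given by Lemma A.1 with $b=\varepsilon/V$. Fix large integers $B$ and $K$.

The learner draws $\zeta$ uniformly from $\{K^{-2},K^{-4},\dots,K^{-2K}\}$, independently of everything else. Let $I(z)=1$ if $T_j(z)\le ja_j+\zeta^2$ for every $j\in S$, and $I(z)=0$ otherwise. The predictor is
$$\hat f(z)=\Big[\sum_{j\le J,\ j\notin S}\hat f_j(z)\Big]_B+\sqrt{V_S}\,U(z),\qquad U(z)=I(z)\,g\Big(V_S^{-1/2}\sum_{j\in S}\hat f_j(z)\Big).$$

Put
$$Z_d=V_S^{-1/2}\sum_{j\in S}f_j(x),\qquad c_d=V_S^{-1/2}\sum_{j\in S}\|x+\tau\|^{-j}\,\mathbb E_xq_j,\qquad\nu=\max_{j\in S}\nu_j .$$
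The $K$ intervals $(\zeta/K,K\zeta)$ are disjoint. With probability at least $1-1/K$, one of the following two events therefore holds.

*The event $E=\{\nu\le\zeta/K\}$.* By Lemma C.3 and Markov's inequality, $I(x^\tau)=1$ except with probability $O(K^{-2})+o(1)$. Moreover,
$$\hat f_j(x^\tau)=\|x+\tau\|^{-j}\big(\hat f_j(x)+q_j(x)\big).$$
The argument of $g$ is thus $Z_d+c_d+o_P(1)$, plus a term of $L^2$ norm $O(1/K)$.

*The event $\{\nu\ge K\zeta\}$.* Take $j$ with $\nu_j=\nu$. By Lemma C.3, $Y_j\ge2/K$ except with probability $O(K^{-1/J})+o(1)$. Since $\nu_j\ge K^{1-2K}$, the term $(1+\nu_j)o_P(1)$ is at most $\nu_j^2/K^2$ in absolute value with high probability. Then $T_j(x^\tau)\ge(1+o(1))(ja_j+3\zeta^2)$, and so $I(x^\tau)=0$.

The function $g$ is bounded and Lipschitz. The two cases therefore give
$$\limsup_d\ \mathbb E\big(U(x^\tau)-\mathbf 1_E\,g(Z_d+c_d)\big)^2\le CK^{-1/J},\tag{11}$$
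where $C$ depends on neither $K$ nor the attacks.

Let $\mathcal G$ be the $\sigma$-field generated by $f$, $\tau$, the training, $\zeta$ and $\langle x,\tau\rangle$. Both $E$ and $c_d$ are $\mathcal G$-measurable. We show that $Z_d$ is asymptotically standard normal given $\mathcal G$, by the two-copy argument of Diaconis & Freedman (1984).

Let $x'$ be a conditionally independent copy of $x$ given $\mathcal G$, and let $Z_d'$ be the corresponding value. Since $\tau$ is independent of $f$, so is $(x,x')$. Also $\langle x,x'\rangle\to0$ in probability. Given $(x,x')$, the pair $(Z_d,Z_d')$ is Gaussian, with variances tending to one and covariance
$$V_S^{-1}\sum_{j\in S}a_{j,d}\,Q_j(\langle x,x'\rangle)\to0\quad\text{in probability}.$$
Hence $\mathbb E[\psi(Z_d)\mid\mathcal G]\to\mathbb E\psi(Z)$ in $L^2$ for every bounded continuous $\psi$. Since $\mathbb EZ_d^4$ is bounded, the quadratic Wasserstein distance between the conditional law of $Z_d$ and $N(0,1)$ tends to zero in $L^2$.

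The maps $z\mapsto g(z+c)-z$ are Lipschitz uniformly in $c$. Since $\sup_c\mathcal R(g,c)\ge1$, it follows that
$$\limsup_d\ \mathbb E\big(\mathbf 1_E\,g(Z_d+c_d)-Z_d\big)^2\le\sup_c\mathcal R(g,c).\tag{12}$$

Combine (10), (11) and (12) by the triangle inequality in $L^2$. The square root of the triggered risk is at most
$$\sqrt{V\sup_c\mathcal R(g,c)}+CK^{-1/(2J)}+\sqrt{\mathbb E(|Z|-B)_+^2}+\Big(\sum_{j>J}a_j\Big)^{1/2}.$$
With no attack, every $q_j$ vanishes, so $E$ holds and $c_d=0$. The same bound then applies to the clean risk, with $\mathcal R(g,0)$ in place of the supremum.

Choose $g$ first, then $J$ and $B$, and then $K$. This shows that $(\varepsilon,\,VM(\varepsilon/V))$ is attainable. If $V=0$, omit $U$. Only the last two error terms remain, so $(0,0)$ is attainable. When $\mathcal V=\mathcal V_{\rm comp}$, every step of the learner is efficient. Together with B.4, this proves Theorem 3.3. ∎
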